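\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\cN{\mathcal{N}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\op{\mathrm{op}}
\def\GOE{\mathrm{GOE}}
\def\Id{\mathrm{Id}}
\def\Var{\operatorname{Var}}
\def\sd{\operatorname{sd}}
\def\cum{\operatorname{cum}}
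\def\div{\operatorname{div}}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\nm}[1]{{|\!|\!|#1|\!|\!|}}

\title[Universality of non-separable polynomial AMP]{On Necessary and Sufficient Conditions for Universality of Non-Separable Polynomial Approximate Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
State evolution approximates the iterates of Approximate Message Passing (AMP) by Gaussian vectors. For non-separable polynomial non-linearities, Lovig, Wang and Fan proved that this approximation is universal over Wigner matrices if the non-linearities and the test function jointly have a Bounded Composition Property (BCP), an infinite family of bounds on tensor networks.

We replace the BCP by finitely many Gaussian moment bounds: it suffices that the overlaps have variance $O(n)$ and that the fourth moments of the outputs sum to $O(n)$. Then \emph{every} polynomial test function of bounded degree deviates from its prediction by at most a constant times its Gaussian standard deviation. We also prove a converse. Under a non-degeneracy condition, state evolution holds for all concentrating polynomial tests, all Wigner matrices, and all $O(n^{-1/2})$ changes of the Onsager coefficients if and only if four explicit parameters are bounded. Applications include anisotropic and spectral denoisers without generic singular vectors. The proofs rest on an exact change of measure between the algorithm and its state evolution.
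\end{abstract}

\maketitle

\section{Introduction}

Approximate Message Passing (AMP) algorithms \cite{DMM} serve both to compute high-dimensional estimators and to analyze other iterative methods. Given a symmetric matrix $W\in\RR^{n\times n}$, a vector $u_1\in\RR^n$ and functions $f_t:\RR^{n\times t}\to\RR^n$, they compute
\[z_t=Wu_t-\sum_{s<t}b_{ts}u_s,\qquad u_{t+1}=f_t(z_1,\ldots,z_t).\]
For the right coefficients $b_{ts}$, \emph{state evolution} provides Gaussian vectors $Z_1,\ldots,Z_T$ such that
\begin{equation}\label{eq:SE}
\phi(z_1,\ldots,z_T)-\EE\phi(Z_1,\ldots,Z_T)\to0
\end{equation}
for suitable test functions $\phi$. For Gaussian $W$, this was proved in \cite{Bolthausen,BM} for separable (entrywise) functions and in \cite{BMN} for non-separable Lipschitz functions, with finite-sample refinements in \cite{CCPV,Reeves}. For separable functions, it is known to be universal over broad classes of non-Gaussian matrices \cite{BLM,ChenLam,WZF,Han}. Recent work in the separable setting includes \cite{Kogan,DGPZ,GJKP,DK}.

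The general non-separable problem was taken up by Lovig, Wang and Fan \cite{LWF}, whose work is the closest to ours. They say that a family of tensors has the \emph{Bounded Composition Property} (BCP) if every fixed connected contraction of its members, in which each summation index occurs an even number of times, is $O(n)$. Polynomials of bounded degree are \emph{BCP-representable} if their coefficient tensors can be chosen from one such family. Their first main result \cite[Theorem 2.9]{LWF} gives \eqref{eq:SE} almost surely for Wigner matrices under three conditions: $\phi=n^{-1}\phi_1^\top\phi_2$, the set $\{u_1,f_1,\ldots,f_{T-1},\phi_1,\phi_2\}$ is BCP-representable, and the state evolution covariance is uniformly non-singular. Since then, Nguyen, Lu and Sen \cite{NLS} have proved quantitative universality for bounded smooth spectral denoisers in rank-one sensing. We know of no earlier condition for general polynomials that is weaker than the BCP.

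The BCP consists of infinitely many inequalities, which couple the non-linearities with each other and with the test function. The next example shows that it is far from necessary, and also that a very small amount of localization can destroy universality.

\begin{example}[A threshold at $n^{1/4}$]\label{ex:spike}
Fix $0<\gamma<1/2$. Let $u_1=(n^\gamma,1,\ldots,1)$, let $\omega=\|u_1\|_2^2/n\to1$, and let $f_1(x)[i]=x[i]^2-\omega$, so that $b_{21}=0$. The BCP requires $\sum_iu_1[i]^k=O(n)$ for all even $k$, so it fails for every $\gamma>0$.

Let $\sqrt n\,W$ have zero diagonal, and above it i.i.d.\ entries from a fixed bounded law with mean 0, variance 1 and third moment $\kappa\neq0$. For $j\geq2$ we have $z_1[j]=n^\gamma W[1,j]+y_j$, where $y_j=\sum_{k\geq2}W[j,k]$ is independent of the first row of $W$. Hence
\[z_2[1]=n^{2\gamma}\sum_{j\geq2}W[1,j]^3+2n^\gamma\sum_{j\geq2}W[1,j]^2y_j+\sum_{j\geq2}W[1,j](y_j^2-\omega).\]
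The first term is $(\kappa+o_\PP(1))n^{2\gamma-1/2}$. The other two are centered, with variances $O(n^{2\gamma-1})$ and $O(1)$. If $\gamma>1/4$, then $n^{-1}\sum_iz_2[i]^k\to\infty$ in probability for large even $k$, so \eqref{eq:SE} fails even for a separable test function. If $\gamma\leq1/4$, Corollary \ref{cor:fourth} below gives \eqref{eq:SE} for every polynomial of bounded degree that concentrates under the Gaussian law.
\end{example}

\subsection{Main results}

Write $U_1=u_1$ and $U_{t+1}=f_t(Z_1,\ldots,Z_t)$, and let $z,Z\in\RR^{n\times T}$ collect the first $T$ iterates and their Gaussian counterparts. For polynomials $f_t$ of bounded degree and a well-conditioned state evolution covariance, we prove the following.

\begin{enumerate}
\item Suppose that, for all $s,t\leq T$,
\begin{equation}\label{eq:simple}
\Var\<U_s,U_t\>=O(n),\qquad\Var\<Z_s,U_t\>=O(n),\qquad\EE\|U_t\|_4^4=O(n).
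\end{equation}
Then for every Wigner matrix, every polynomial $\phi$ of bounded degree, and every fixed $p$,
\begin{equation}\label{eq:rate}
\|\phi(z)-\EE\phi(Z)\|_{L^p}\leq C\sqrt{\Var\phi(Z)}.
\end{equation}
The BCP implies \eqref{eq:simple}. So this weakens the hypothesis of \cite[Theorem 2.9]{LWF}, removes its restriction on $\phi$, and gives a rate equal to the fluctuation of $\phi(Z)$ itself.
\item We define four parameters $\rho_1,\ldots,\rho_4$, computed from the Gaussian model alone, which are bounded under \eqref{eq:simple}. Their boundedness already gives \eqref{eq:rate}. Under a non-degeneracy condition it is also necessary for universality, in the sense of Definition \ref{def:full}.
\item For local, anisotropic and spectral polynomials, the conditions reduce to bounds on the deterministic vectors $\EE U_t$. No randomness of singular vectors is needed, and the three classes may be combined within one algorithm.
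\end{enumerate}

These results are stated in Section \ref{sec:sym}, and (1) is extended to rectangular matrices in Section \ref{sec:rect}. We treat polynomials only, and do not revisit the theorem for Lipschitz functions that \cite{LWF} derives from the polynomial one by approximation.

The proofs do not enumerate tensor networks. Their main tool is the following.

\begin{enumerate}
\setcounter{enumi}{3}
\item For every $n$ there is an exact identity $\EE\phi(z)=\EE[\phi(Z)\sum_{j\leq M}S^j/j!]$, where $M$ does not depend on $n$ and $S$ is one explicit polynomial of Gaussian variables.
\end{enumerate}

This identity is a finite algebraic form of the generating functional of Martin, Siggia and Rose \cite{MSR} and De Dominicis \cite{DD}, which has been applied to message passing in the physics literature \cite{OCW,Mimura}. We derive it from a triangular case of multivariate Lagrange inversion \cite{Good}. In the language of \cite{KWB}, \eqref{eq:rate} says that the low-degree likelihood ratio of $z$ with respect to $Z$ is bounded. Section \ref{sec:ideas} describes the argument, and the appendices complete the proofs.

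\subsection{Notation and conventions}

The columns of $x\in\RR^{n\times T}$ are $x_t$, their entries are $x_t[i]$, and $x_{<t}=(x_1,\ldots,x_{t-1})$. The entrywise product is $\odot$ and the all-ones vector is $\one$. The pairing $\<x,y\>$ is the sum of the entrywise products, with no conjugation for complex arguments. The norms $\|\cdot\|_k$ are entrywise. For $f:\RR^{n\times T}\to\RR^n$, we set
\[(\partial_sf)[i]=\partial f[i]/\partial x_s[i],\qquad\div_sf=\<\one,\partial_sf\>.\]
We write $\sd$ for standard deviation and $\cum_k$ for the $k$th cumulant.

We write $a\lesssim b$ if $a\leq Cb$, where $C$ may depend on $T$, on degrees and moment orders, and on the constants in the assumptions, but not on $n$. For a random scalar, vector or matrix $X$, we set $\nm X=(\EE\|X\|_2^2)^{1/2}$ and write $X=O_2(a)$ if $\nm X\lesssim a$.

\section{Universality of symmetric AMP}\label{sec:sym}

Fix $T\geq1$ and regard the initialization as a constant function $f_0$. For $x\in\RR^{n\times T}$, let $u(x)\in\RR^{n\times T}$ have columns $u_t(x)=f_{t-1}(x_{<t})$. The following definition and the assumption on $W$ are those of \cite{LWF}.

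\begin{definition}[State evolution]\label{def:SE}
Let $Z\in\RR^{n\times T}$ have i.i.d.\ $\cN(0,\Sigma)$ rows and let $U=u(Z)$, where $\Sigma$ is determined recursively by $\Sigma=n^{-1}\EE U^\top U$. The Onsager coefficients are $b_{ts}=n^{-1}\EE\div_sU_t$. In particular, $b_{ts}=0$ for $s\geq t$.
\end{definition}

\begin{assumption}\label{as:W}
$W$ is a Wigner matrix: it is symmetric, its entries $W[i,j]$ for $i\leq j$ are independent and centered, $\EE W[i,j]^2=1/n$ for $i<j$, and $\EE|W[i,j]|^k\leq C_kn^{-k/2}$ for all $k\geq2$ and $i\leq j$. The case of Gaussian entries with $\EE W[i,i]^2=2/n$ is $\GOE(n)$.
\end{assumption}

\begin{assumption}\label{as:f}
For constants $D\geq1$ and $c_0>0$, the functions $f_0,\ldots,f_{T-1}$ are polynomials of degree at most $D$, and the eigenvalues of $\Sigma$ lie in $[c_0,1/c_0]$.
\end{assumption}

We allow an error of order $n^{-1/2}$ in the Onsager coefficients, and study
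\begin{equation}\label{eq:AMP}
z_t=Wu_t-\sum_{s<t}\Big(b_{ts}+\frac{\beta_{ts}}{\sqrt n}\Big)u_s,\qquad u_t=f_{t-1}(z_{<t}).
\end{equation}
Each $\beta_{ts}$ is a constant, or more generally a polynomial of degree at most $D$ in $z_{<t}$. We put $\rho_\beta=\max_{s<t}\nm{\beta_{ts}(Z)}$. The algorithm of \cite{LWF} is the case $\beta=0$.

\subsection{Sufficient conditions for state evolution and universality}

\begin{definition}\label{def:rho}
For a symmetric matrix $A\in\RR^{n\times n}$, let
\[Q_t(A)=\sum_{r,s<t}U_r\odot U_s\odot(A\,\partial_r\partial_sU_t)\in\RR^n.\]
With $a$ ranging over $\{\pm1\}^n$ and $A$ over symmetric matrices with entries in $[-1,1]$, define
\begin{align*}
\rho_1&=n^{-1/2}\max_{s,t}\sd\<U_s,U_t\>,&
\rho_3&=n^{-1}\max_{r,s,t}\max_a\nm{\<a,U_r\odot U_s\odot U_t\>},\\
\rho_2&=n^{-1/2}\max_{s,t}\sd\<Z_s,U_t\>,&
\rho_4&=n^{-3/2}\max_t\max_A\nm{Q_t(A)}.
\end{align*}
Let also $\rho_0=n^{-1}\max_t(\EE\|U_t\|_6^6)^{1/2}$. Averaging $\nm{\<a,U_t^{\odot3}\>}^2$ over $a$ shows that $\rho_0\leq\rho_3$.
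\end{definition}

The parameters $\rho_1$ and $\rho_2$ measure the fluctuations of the quantities whose means define $\Sigma$ and $b$. The parameter $\rho_3$ measures the skewness that the iterates can inherit from $W$. The vector $Q_t(A)/(2n^{3/2})$ is a second-order Onsager term, which appears when $\sqrt n\,W$ has third moments $A$. It causes the failure in Example \ref{ex:spike}.

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:W} and \ref{as:f} hold, and fix $d,p\geq1$. There is a constant $C$, depending only on $d,p,T,D,c_0$ and $(C_k)$, such that for every $n$ and every polynomial $\phi:\RR^{n\times T}\to\RR$ of degree at most $d$,
\[\|\phi(z)-\EE\phi(Z)\|_{L^p}\leq C\,(1+\rho_\beta+\rho)^{d(2D+1)^T}\sd\phi(Z),\qquad\rho=\rho_1+\rho_2+\rho_3+\rho_4.\]
One may take $\rho=\rho_0+\rho_1+\rho_2$ if all entries of $W$ have third moment zero, and $\rho=\rho_1+\rho_2$ if $W\sim\GOE(n)$.
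\end{theorem}

The order $\sd\phi(Z)$ cannot be improved in general. Indeed, if $W\sim\GOE(n)$ and $\phi(x)=\<v,x_1\>$ with $v\perp u_1$, then $\phi(z)$ and $\phi(Z)$ have the same law.

\begin{corollary}\label{cor:fourth}
Suppose Assumptions \ref{as:W} and \ref{as:f} and condition \eqref{eq:simple} hold, and $\rho_\beta=O(1)$. Let $\phi$ be any polynomial of bounded degree.
\begin{enumerate}[(a)]
\item The bound \eqref{eq:rate} holds. If $\Var\phi(Z)=O(n^{-\epsilon})$ for some $\epsilon>0$, then \eqref{eq:SE} holds almost surely.
\item If $\hat z$ is computed from another Wigner matrix with the same entrywise third moments, then $|\EE\phi(z)-\EE\phi(\hat z)|\lesssim n^{-1/4}\sd\phi(Z)$.
\end{enumerate}
The condition $\rho_\beta=O(1)$ holds for the empirical Onsager coefficients $n^{-1}\div_sf_{t-1}(z_{<t})$.
\end{corollary}

By Example \ref{ex:spike}, the last bound in \eqref{eq:simple} cannot be relaxed to $\EE\|U_t\|_4^4=O(n^{1+\epsilon})$ or to $\EE\|U_t\|_{4-\epsilon}^{4-\epsilon}=O(n)$, even for separable test functions. Part (b), applied to powers, shows that the limiting moments of $(\phi(z)-\EE\phi(Z))/\sd\phi(Z)$ depend on $W$ only through its third moments. These do matter, since $\EE z_2[1]\to\kappa$ in Example \ref{ex:spike} when $\gamma=1/4$.

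Under the BCP we recover \cite[Theorem 2.9]{LWF}, with a rate and without its non-singularity assumption.

\begin{corollary}\label{cor:BCP}
Let $\{f_0,\ldots,f_{T-1},\phi_1,\phi_2\}$ be BCP-representable, let $\phi=n^{-1}\phi_1^\top\phi_2$, and let $\beta=0$. Then \eqref{eq:simple} holds. For every Wigner matrix and every $p\geq1$, we have $\|\phi(z)-\EE\phi(Z)\|_{L^p}=O(n^{-1/2})$, even if $\Sigma$ is singular.
\end{corollary}

\subsection{Necessary conditions for state evolution and universality}

For a polynomial $\phi$ of bounded degree, $\phi(Z)-\EE\phi(Z)\to0$ in probability if and only if $\Var\phi(Z)\to0$, by Lemma \ref{lem:poly}(a). The next definition therefore asks that every deterministic prediction of the Gaussian model for a polynomial statistic be correct.

\begin{definition}\label{def:full}
The functions $f_0,\ldots,f_{T-1}$ have \textbf{full state evolution} for a sequence of matrices $W$ if the following holds. For every fixed array of constants $(\beta_{ts})_{s<t}$, and every sequence of polynomials $\phi$ of bounded degree with $\Var\phi(Z)\to0$, the iterates \eqref{eq:AMP} satisfy $\phi(z)-\EE\phi(Z)\to0$ in probability.
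\end{definition}

Let $\Gamma=n^{-1}\EE Y^\top Y$, where $Y=(Z_{<T},U_{<T})\in\RR^{n\times2(T-1)}$. We call the algorithm \emph{non-degenerate} if $\lambda_{\min}(\Gamma)$ is bounded away from zero. This excludes that a non-trivial combination of $U_1,\ldots,U_{T-1}$ is asymptotically a combination of $Z_1,\ldots,Z_{T-1}$.

\begin{theorem}\label{thm:iff}
Suppose Assumption \ref{as:f} holds.
\begin{enumerate}[(a)]
\item A non-degenerate algorithm has full state evolution for $\GOE(n)$ if and only if $\rho_1+\rho_2=O(1)$.
\item An algorithm with $\rho_1+\rho_2=O(1)$ has full state evolution for all sequences of Wigner matrices if and only if $\rho_3+\rho_4=O(1)$.
\end{enumerate}
In particular, a non-degenerate algorithm has full state evolution for all sequences of Wigner matrices if and only if $\rho_1+\rho_2+\rho_3+\rho_4=O(1)$. In that case \eqref{eq:rate} holds as well.
\end{theorem}

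\begin{remark}
Necessity concerns the whole test class of Definition \ref{def:full}; a particular $\phi$ may satisfy \eqref{eq:SE} under weaker conditions. Its proof also uses the freedom to vary $\beta$. For any one value of $\beta$, the relations $\<u_s,Wu_t\>=\<Wu_s,u_t\>$ impose polynomial constraints on $z$ that $Z$ does not satisfy, and averaging over $\beta$ removes them.
\end{remark}

\subsection{Examples}

The following property can be checked for one non-linearity at a time. It is preserved under adding a constant vector and under sums of boundedly many terms.

\begin{definition}
A polynomial $f:\RR^{n\times T}\to\RR^n$ is \textbf{Lipschitz in mean} if its Jacobian satisfies $\nm{\nabla f(Z)^\top g(Z)}\lesssim\nm{g(Z)}$, uniformly over polynomials $g:\RR^{n\times T}\to\RR^n$ of degree at most $D$.
\end{definition}

\begin{proposition}\label{prop:mean}
Suppose Assumption \ref{as:f} holds and each $f_t$ is Lipschitz in mean. Let $\mu_t=\EE U_t$. Then $\rho_1+\rho_2=O(1)$, so full state evolution holds for $\GOE(n)$. Moreover, it holds
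\begin{enumerate}[(a)]
\item for all Wigner matrices with third moments zero, if $\max_t\|\mu_t\|_6^6=O(n^2)$;
\item for all Wigner matrices if $\max_t\|\mu_t\|_4^4=O(n)$, and only if $\max_t\|\mu_t\|_3^3=O(n)$.
\end{enumerate}
\end{proposition}

We apply this to the classes considered in \cite{LWF}, under Assumption \ref{as:f}.

\subsubsection{Local and anisotropic functions}

A polynomial $q:\RR^{n\times t}\to\RR^n$ with bounded degree and coefficients is \emph{local} if each output involves $O(1)$ input rows and each input row affects $O(1)$ outputs.

\begin{proposition}\label{prop:aniso}
If $q$ is local and $K,K'\in\RR^{n\times n}$ are deterministic with bounded operator norms, then $f(x)=K'q(K^\top x)$ is Lipschitz in mean.
\end{proposition}

For universality it is therefore enough that $\|K'\EE q(K^\top Z)\|_4^4=O(n)$ for each non-linearity, including the initialization. If $q$ is odd this vector is zero, so $K$ and $K'$ may be arbitrary, for example Hadamard or wavelet transforms. The corresponding result of \cite{LWF} needs bounded absolute row and column sums, or singular vectors with a bounded density relative to Haar measure.

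\subsubsection{Spectral functions}

Identify $\RR^n$ with $\RR^{N'\times N}$, where $N'\asymp N$, and fix a deterministic signal $\Theta$ with $\|\Theta\|_\op\lesssim\sqrt N$. A \emph{spectral polynomial} is a linear combination, with boundedly many terms and bounded coefficients, of maps
\[x\mapsto N^{-k}(XX^\top)^kX,\qquad X=\Theta+\sum_sc_sx_s,\]
where $k\geq0$ and the $c_s$ are bounded.

\begin{proposition}\label{prop:spectral}
Spectral polynomials are Lipschitz in mean. If $f_0,\ldots,f_{T-1}$ are spectral polynomials, then full state evolution holds for all Wigner matrices with third moments zero, whatever the singular vectors of $\Theta$. If $\Theta$ has bounded rank, it holds for all Wigner matrices.
\end{proposition}

\section{Universality of asymmetric AMP}\label{sec:rect}

Let $m\asymp n$, and let $W\in\RR^{m\times n}$ have independent centered entries with variance $1/m$ and $\EE|W[i,j]|^k\leq C_km^{-k/2}$ for all $k\geq3$. Consider
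\[z_t=Wu_t-\sum_{s<t}b_{ts}v_s,\quad v_t=f_t(z_{\leq t}),\qquad y_t=W^\top v_t-\sum_{s\leq t}a_{ts}u_s,\quad u_{t+1}=g_t(y_{\leq t}),\]
started from a constant $u_1=g_0$. Its state evolution consists of independent matrices $Z\in\RR^{m\times T}$ and $Y\in\RR^{n\times T}$, with i.i.d.\ rows of laws $\cN(0,\Omega)$ and $\cN(0,\Sigma)$. Writing $V_t=f_t(Z_{\leq t})$ and $U_t=g_{t-1}(Y_{<t})$, the parameters are
\[\Omega=\tfrac1m\EE U^\top U,\qquad\Sigma=\tfrac1m\EE V^\top V,\qquad b_{ts}=\tfrac1m\EE\div_sU_t,\qquad a_{ts}=\tfrac1m\EE\div_sV_t.\]

\begin{theorem}\label{thm:rect}
Let $f_t,g_t$ be polynomials of bounded degree, and let the eigenvalues of $\Omega$ and $\Sigma$ be bounded above and away from zero. Suppose that, for all $s,t\leq T$, the quantities
\[\Var\<U_s,U_t\>,\quad\Var\<Y_s,U_t\>,\quad\EE\|U_t\|_4^4,\quad\Var\<V_s,V_t\>,\quad\Var\<Z_s,V_t\>,\quad\EE\|V_t\|_4^4\]
are $O(n)$. Then for every fixed $p\geq1$ and every polynomial $\phi$ of bounded degree,
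\[\|\phi(z,y)-\EE\phi(Z,Y)\|_{L^p}\lesssim\sd\phi(Z,Y).\]
\end{theorem}

\section{Proof ideas}\label{sec:ideas}

A triangular change of variables reduces the proofs to the case $\Sigma=\Id$ (Lemma \ref{lem:white}). We assume $\Sigma=\Id$ in this section and, after that lemma, in Appendices \ref{app:elem}--\ref{app:nec}. Let $Z'$ be an independent copy of $Z$, and set
\[\Lambda=Z+\ii Z'.\]
For a multi-index $\alpha$, $\EE[\Lambda^\alpha\mid Z]$ is the corresponding Hermite polynomial of $Z$. So every polynomial $g$ satisfies
\begin{equation}\label{eq:IBP}
\EE[\Lambda^\alpha g(Z)]=\EE[\partial^\alpha g(Z)],
\end{equation}
where $\partial^\alpha$ is the usual mixed partial derivative. In particular, $\EE\Lambda^\alpha=0$ for $\alpha\neq0$.

\subsection{An exact change of measure}

For fixed $x,\lambda\in\RR^{n\times T}$, taking cumulants over $W$, define
\begin{align*}
S_1(x,\lambda)&=-\sum_{s<t}\Big(b_{ts}+\frac{\beta_{ts}(x)}{\sqrt n}\Big)\<\lambda_t,u_s(x)\>,\\
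S_k(x,\lambda)&=\frac1{k!}\cum_k\<\lambda,Wu(x)\>-\frac12\<\lambda,\lambda\>\,1\{k=2\}\qquad(k\geq2).
\end{align*}
These are polynomials, so they extend to complex $\lambda$. We abbreviate $S_k=S_k(Z,\Lambda)$ and write $e_M(S)=\sum_{j=0}^MS^j/j!$.

\begin{lemma}\label{lem:identity}
If $\phi$ has degree at most $d$ and $M\geq d(2D+1)^T$, then
\[\EE\phi(z)=\EE[\phi(Z)\,e_M(S)],\qquad S=S_1+\cdots+S_M.\]
\end{lemma}

On the right side, $W$ acts only on vectors that are independent of it. The exponential series terminates because $u_t$ depends only on earlier iterates.

\subsection{Analysis of the exponent}

The terms $S_1$ and $S_2$ may each have order $\sqrt n$, but the Onsager coefficients make their leading parts cancel. To describe what remains, put
\[G_{st}=\<U_s,U_t\>-n1\{s=t\},\qquad H_{st}=\<Z_s,U_t\>-nb_{ts}.\]
Both are centered, the second by \eqref{eq:IBP}. Let $\kappa_k$ be the symmetric matrix with
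\[\kappa_k[i,j]=n^{k/2}\cum_kW[i,j]\quad(i\neq j),\qquad\kappa_k[i,i]=2^{1-k}n^{k/2}\cum_kW[i,i].\]
Its entries are bounded by Assumption \ref{as:W}.

\begin{lemma}\label{lem:action}
We have $S_k=O_2(1+\rho_0)$ for each fixed $k\geq4$, and
\begin{align}
S_1+S_2&=\frac1{2n}\sum_{s,t}G_{st}\<\Lambda_s,\Lambda_t\>+\frac1n\sum_{s<t}H_{st}\<\Lambda_t,U_s\>+O_2(1+\rho_\beta),\label{eq:S2}\\
S_3&=\frac1{6n^{3/2}}\sum_{r,s,t}\big\<\Lambda_r\odot\Lambda_s\odot\Lambda_t,\,\kappa_3(U_r\odot U_s\odot U_t)\big\>+\frac1{2n^{3/2}}\sum_t\<\Lambda_t,Q_t(\kappa_3)\>+O_2(1).\label{eq:S3}
\end{align}
The four displayed terms are $O_2(\rho_1)$, $O_2(\rho_2)$, $O_2(\rho_3)$ and $O_2(\rho_4)$, in this order. All these statements also hold separately for the part of each degree in $\Lambda_T$.
\end{lemma}

Since $S$ is a Gaussian polynomial of bounded degree, its $L^2$ norm controls that of $e_M(S)$. Theorem \ref{thm:upper} then follows from Cauchy--Schwarz. For the converse, if one of the four terms is large, we use it to build a test function whose value at $z$ is much larger than its Gaussian standard deviation.

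\appendix

\section{Elementary reductions and estimates}\label{app:elem}

\begin{lemma}\label{lem:white}
It suffices to prove Theorems \ref{thm:upper} and \ref{thm:iff} and Corollary \ref{cor:fourth} when $\Sigma=\Id$.
\end{lemma}

\begin{proof}
Write $\Sigma=LL^\top$ with $L$ lower triangular, so that $L$ and $L^{-1}$ are bounded. Set $\tilde z=zL^{-\top}$, $\tilde Z=ZL^{-\top}$ and $\tilde u(x)=u(xL^\top)L^{-\top}$. Then $\tilde z$ solves \eqref{eq:AMP} for $\tilde u$, with the strictly lower triangular arrays $L^{-1}bL$ and $L^{-1}\beta L$. Column $t$ of $\tilde u$ and row $t$ of $L^{-1}\beta L$ depend only on the iterates before time $t$. The matrix $\tilde Z$ has standard Gaussian entries, and $n^{-1}\EE\tilde u(\tilde Z)^\top\tilde u(\tilde Z)=\Id$. By the chain rule, the array of divergences is also conjugated by $L$. Hence $L^{-1}bL$ is the Onsager array of $\tilde u$, and empirical coefficients are mapped to empirical coefficients.

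By multilinearity and the triangle inequality, $\rho_\beta,\rho_0,\ldots,\rho_3$, $\max_t\EE\|U_t\|_4^4$ and $\lambda_{\min}(\Gamma)$ change by bounded factors. For $\rho_4$, note that $\sum_{r,s}U_r[i]U_s[i](\partial_r\partial_sU_t)[j]$ is the second derivative of $U_t[j]$ with respect to row $j$ of $Z$, in the direction of row $i$ of $U$. Both rows undergo the same linear map, so $\tilde Q_t(A)=\sum_sL^{-1}[t,s]Q_s(A)$. Thus $\rho_4$ also changes by a bounded factor.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $X$, $X'$ and $V\in\CC^n$ be polynomials of bounded degree in independent standard Gaussian variables, which include $Z$ and $Z'$. Here $X,X'$ may be vector-valued.
\begin{enumerate}[(a)]
\item For fixed $p$, $(\EE\|X\|_2^p)^{1/p}\lesssim\nm X$. Also $\|X\|_2\|X'\|_2=O_2(\nm X\,\nm{X'})$ and $\PP[\|X\|_2\geq\nm X/2]\gtrsim1$.
\item $\nm{\nabla X}\lesssim\nm X$.
\item If $k\geq1$ is fixed and $V$ is independent of $\Lambda_t$, then $\<\Lambda_t^{\odot k},V\>=O_2(\nm V)$.
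\item Let $(\mathsf D_sV)[i]=(\partial/\partial Z_s[i]+\ii\,\partial/\partial Z'_s[i])V[i]$. Then $\<\Lambda_s,V\>=\<\one,\mathsf D_sV\>+O_2(\nm V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a real polynomial of degree $k$ and $p\geq2$, hypercontractivity gives $\|X\|_{L^p}\leq(p-1)^{k/2}\|X\|_{L^2}$ \cite[Chapter 5]{Janson}. Minkowski's inequality in $L^{p/2}$ extends this to vectors. The rest of (a) follows from the H\"older and Paley--Zygmund inequalities. Expanding in Hermite polynomials gives $\nm{\nabla X}^2\leq k\nm X^2$, which is (b). In (c), the $n$ summands are orthogonal, since the $\Lambda_t[i]^k$ are independent and centered.

For a standard Gaussian vector $\xi$ and a polynomial vector field $F$, integrating by parts twice gives $\nm{\<\xi,F(\xi)\>-\div F(\xi)}^2\leq\nm F^2+\nm{\nabla F}^2$. Taking $\xi=(Z_s,Z'_s)$ and $F=(V,\ii V)$, and using (b), proves (d).
\end{proof}

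We use the product bound in (a) without further mention. Set
\[\sigma_i^2=1+\sum_t\EE U_t[i]^2,\qquad m_k=\sum_{i=1}^n\sigma_i^k.\]
Then $m_k$ is non-decreasing in $k$, and $\Sigma=\Id$ gives
\begin{equation}\label{eq:m}
m_0=n,\qquad m_2=(T+1)n,\qquad\max_i\sigma_i\lesssim\sqrt n.
\end{equation}
By Lemma \ref{lem:poly}(b), $(\partial_r\partial_sU_t)[j]=O_2(\sigma_j)$. So for any $A$ with bounded entries,
\begin{equation}\label{eq:Q}
\nm{Q_t(A)[i]}\lesssim\sigma_i^2m_1\lesssim n\sigma_i^2.
\end{equation}

\section{The change of measure}\label{app:identity}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Let $Z''$ be a further copy of $Z$, with $W,Z,Z',Z''$ independent. For $x\in\CC^{n\times T}$, define $F(x)$ by its columns
\[F_t(x)=Wu_t(x)-\sum_{s<t}\Big(b_{ts}+\frac{\beta_{ts}(x)}{\sqrt n}\Big)u_s(x)+\ii Z''_t.\]
Thus $F_t$ is a polynomial of degree at most $2D$ in $x_{<t}$.

Give $x_t[i]$ the weight $w_t=(2D+1)^t$ and $\lambda_t[i]$ the weight $-w_t$. The weight of a monomial is the sum over its factors, and that of a polynomial is the maximum over its monomials. Then $\phi$ has weight at most $M$, and each entry of $F_t$ has weight at most $2Dw_{t-1}\leq w_t-1$.

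\textbf{Step 1: Inversion.} For $y\in\CC^{n\times T}$, let $x^*(y)$ be the solution of $x=y+F(x)$, computed column by column. We claim that
\begin{equation}\label{eq:Lagrange}
\phi(x^*(y))=\sum_\alpha\frac1{\alpha!}\,\partial^\alpha[\phi F^\alpha](y),
\end{equation}
where $\alpha=(\alpha_1,\ldots,\alpha_T)$ ranges over multi-indices for $n\times T$ arrays. The summand has weight at most $M-|\alpha|$, so it vanishes for $|\alpha|>M$.

Since $F$ does not depend on $x_T$, derivatives in $x_T$ act on $\phi$ alone. By Taylor's formula, summing over $\alpha_T$ replaces $\phi(x)$ by $\phi(x_{<T},x_T+F_T(x))$ and removes the powers of $F_T$. The remaining factors $F_1,\ldots,F_{T-1}$ do not depend on $x_{T-1}$, so we may next sum over $\alpha_{T-1}$ in the same way. Continuing down to $\alpha_1$ proves \eqref{eq:Lagrange}.

\textbf{Step 2: Gaussian averaging.} Take $y=Z$. Given $W$, the left side of \eqref{eq:Lagrange} is a polynomial in the entries of $Z+\ii Z''$ whose constant term is $\phi(z)$. All its other monomials have mean zero. Applying \eqref{eq:IBP} and the multinomial theorem to the right side gives
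\[\phi(z)=\sum_{k=0}^M\frac1{k!}\,\EE\big[\phi(Z)\<\Lambda,F(Z)\>^k\bigm|W\big].\]

\textbf{Step 3: Averaging over the matrix.} For fixed $(x,\lambda)$, the $k$th cumulant of $\<\lambda,F(x)\>$ over $(W,Z'')$ is $k!\,S_k(x,\lambda)$. The moment-cumulant formula therefore yields
\begin{equation}\label{eq:momcum}
\EE\phi(z)=\sum_{j=0}^M\frac1{j!}\sum_{\substack{k_1,\ldots,k_j\geq1\\k_1+\cdots+k_j\leq M}}\EE[\phi(Z)S_{k_1}\cdots S_{k_j}].
\end{equation}
Since $\<\lambda,F(x)\>$ has weight at most $-1$, $S_k(x,\lambda)$ has weight at most $-k$. If $k_1+\cdots+k_j>M$, every monomial $Z^\gamma\Lambda^\alpha$ in $\phi(Z)S_{k_1}\cdots S_{k_j}$ thus has negative weight. Some entry of $\alpha$ then exceeds the corresponding entry of $\gamma$, and the monomial has mean zero by \eqref{eq:IBP}. So the inner sum in \eqref{eq:momcum} may be extended to all $k_1,\ldots,k_j\leq M$, which proves the lemma.
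\end{proof}

\section{Sufficiency}\label{app:suff}

\subsection{Bounds for the exponent}

\begin{proof}[Proof of Lemma \ref{lem:action}]
Let $\ell_{ij}=\sum_t(\Lambda_t[i]U_t[j]+\Lambda_t[j]U_t[i])$. Cumulants add over the independent entries of $W$, so for $k\geq2$,
\begin{equation}\label{eq:Sk}
S_k=\frac1{2\,k!\,n^{k/2}}\sum_{i,j}\kappa_k[i,j]\,\ell_{ij}^k-\frac12\<\Lambda,\Lambda\>\,1\{k=2\}.
\end{equation}
Each estimate below is made for terms that are homogeneous in $\Lambda_T$, which gives the last assertion of the lemma.

\textbf{Orders one and two.} We have
\[\sum_{i,j}\ell_{ij}^2=2\sum_{s,t}\big(\<\Lambda_s,\Lambda_t\>\<U_s,U_t\>+\<\Lambda_s,U_t\>\<\Lambda_t,U_s\>\big).\]
Put $\Delta_{st}=\<\Lambda_s,U_t\>-nb_{ts}$. Since $b_{st}b_{ts}=0$ for all $s,t$, completing the square gives the exact formula
\begin{equation}\label{eq:square}
\begin{aligned}
S_1+S_2={}&\frac1{2n}\sum_{s,t}\big(G_{st}\<\Lambda_s,\Lambda_t\>+\Delta_{st}\Delta_{ts}\big)\\
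&-\frac1{\sqrt n}\sum_{s<t}\beta_{ts}(Z)\Delta_{ts}+\frac1{4n}\sum_i(\kappa_2[i,i]-1)\ell_{ii}^2.
\end{aligned}
\end{equation}
By Lemma \ref{lem:poly}(c), $\<\Lambda_s,\Lambda_t\>=O_2(\sqrt n)$, and $\Delta_{ts}=\<\Lambda_t,U_s\>=O_2(\sqrt n)$ for $s\leq t$. For $s<t$,
\begin{equation}\label{eq:Delta}
\Delta_{st}=H_{st}+\ii\<Z'_s,U_t\>=H_{st}+O_2(\sqrt n).
\end{equation}
In the last term of \eqref{eq:square}, expand $\ell_{ii}^2$ into products $\Lambda_s[i]\Lambda_t[i]U_s[i]U_t[i]$. Lemma \ref{lem:poly}(c) at time $\max(s,t)$ bounds this term by $O_2(n^{-1}\sqrt{m_4})$, which is $O_2(1)$ by \eqref{eq:m}. This proves \eqref{eq:S2} and the bounds $O_2(\rho_1)$ and $O_2(\rho_2)$.

\textbf{A bound for general order.} For $k\geq3$, expand $\ell_{ij}^k$ in \eqref{eq:Sk}. Up to constants, this gives boundedly many terms
\[n^{-k/2}\sum_j\Big(\prod_{a\in I}U_{t_a}[j]\prod_{a\notin I}\Lambda_{t_a}[j]\Big)\sum_i\kappa_k[i,j]\prod_{a\in I}\Lambda_{t_a}[i]\prod_{a\notin I}U_{t_a}[i],\]
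indexed by times $t_1,\ldots,t_k$ and a set $I\subseteq\{1,\ldots,k\}$. Exchanging $i$ and $j$ replaces $I$ by its complement. So we may assume that $t^*=\max_at_a$ is attained in $I$. Every factor of the inner sum other than $\Lambda_{t^*}[i]$ is a function of $\Lambda_{<t^*}$. By Lemma \ref{lem:poly}(c), the inner sum is $O_2(\sqrt{m_{2(k-l)}})$, where $l=|I|\geq1$. The factor in parentheses is $O_2(\sigma_j^l)$. Hence the whole term is
\begin{equation}\label{eq:type}
O_2\big(n^{-k/2}\,m_l\sqrt{m_{2(k-l)}}\big).
\end{equation}

\textbf{Orders $k\geq4$.} Let $\tau=1+\rho_0$. Jensen's inequality gives $m_6\lesssim\tau^2n^2$. By Cauchy--Schwarz,
\[m_4\leq\sqrt{m_2m_6}\lesssim\tau n^{3/2},\qquad m_3\leq\sqrt{m_2m_4}\lesssim\tau n^{5/4}.\]
Thus $m_1\sqrt{m_6}$, $m_2\sqrt{m_4}$, $m_3\sqrt{m_2}$ and $m_4\sqrt{m_0}$ are all $O(\tau n^2)$, and $S_4=O_2(\tau)$. Raising $l$ or $k-l$ by one multiplies \eqref{eq:type} by at most $n^{-1/2}\max_i\sigma_i\lesssim1$. So $S_k=O_2(\tau)$ for every fixed $k\geq4$.

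\textbf{Order three.} Let $a_i\in\RR^n$ be row $i$ of $\kappa_3$. By symmetry of $\kappa_3$,
\begin{align*}
S_3={}&\frac1{6n^{3/2}}\sum_{r,s,t}\sum_i\Lambda_r[i]\Lambda_s[i]\Lambda_t[i]\,\<a_i,U_r\odot U_s\odot U_t\>\\
&+\frac1{2n^{3/2}}\sum_{r,s,t}\sum_i\Lambda_t[i]U_r[i]U_s[i]\,\<a_i,\Lambda_r\odot\Lambda_s\odot U_t\>.
\end{align*}
The first line is the first term of \eqref{eq:S3}. By convexity, the maximum defining $\rho_3$ is unchanged if taken over $[-1,1]^n$, so each inner product there is $O_2(n\rho_3)$. Lemma \ref{lem:poly}(c) at time $\max(r,s,t)$ shows that this line is $O_2(\rho_3)$.

In the second line, the terms with $\max(r,s)\geq t$ satisfy \eqref{eq:type} with $l=2$, so they are $O_2(1)$. For $r,s<t$, note that $\mathsf D_s\Lambda_r=0$. Two applications of Lemma \ref{lem:poly}(d), together with (b), give
\[\<a_i,\Lambda_r\odot\Lambda_s\odot U_t\>=\<a_i,\Lambda_r\odot\partial_sU_t\>+O_2(\sqrt n)=\<a_i,\partial_r\partial_sU_t\>+O_2(\sqrt n),\]
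uniformly in $i$. The errors are functions of $\Lambda_{<t}$. By Lemma \ref{lem:poly}(c), they contribute $O_2(n^{-3/2}\sqrt{nm_4})=O_2(1)$ to $S_3$. The main parts add up to the second term of \eqref{eq:S3}, which is $O_2(\rho_4)$ by Lemma \ref{lem:poly}(c).
\end{proof}

\subsection{Completing the argument}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may take $p$ to be an even integer. Let $\psi=(\phi-\EE\phi(Z))^p$ and $M=pd(2D+1)^T$. Lemma \ref{lem:action} gives $\nm S\lesssim1+\rho_\beta+\rho$ in all three cases. Here we use that $\rho_0\leq\rho_3$, that $S_3=0$ if the third moments vanish, and that $S_k=0$ for $k\geq3$ if $W\sim\GOE(n)$. By Lemma \ref{lem:identity}, Cauchy--Schwarz and Lemma \ref{lem:poly}(a),
\[\EE\psi(z)\leq\nm{\psi(Z)}\,\nm{e_M(S)}\lesssim(\sd\phi(Z))^p(1+\rho_\beta+\rho)^M.\]
Taking $p$th roots proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fourth}]
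Condition \eqref{eq:simple} gives $\rho_1+\rho_2\lesssim1$ and $m_4\lesssim n$. The triangle inequality gives $\rho_3\lesssim m_3/n\lesssim1$, and \eqref{eq:Q} gives $\rho_4\lesssim\sqrt{m_4/n}\lesssim1$. This proves \eqref{eq:rate}. Almost sure convergence follows from Markov's inequality with $p>2/\epsilon$ and the Borel--Cantelli lemma.

For (b), we may assume $\EE\phi(Z)=0$. The two exponents $S$ and $\hat S$ differ only in the last term of \eqref{eq:square} and in the orders $k\geq4$. The former is now $O_2(n^{-1/2})$. Since $\max_i\sigma_i\lesssim n^{1/4}$, we have $m_6\lesssim n^{3/2}$, and \eqref{eq:type} bounds the latter by $O_2(n^{-1/4})$. Both exponents are $O_2(1)$, so $e_M(S)-e_M(\hat S)=O_2(n^{-1/4})$. Lemma \ref{lem:identity} gives (b).

The empirical coefficients correspond to $\beta_{ts}(Z)=n^{-1/2}(\div_sU_t-nb_{ts})$. By Lemma \ref{lem:poly}(d) and \eqref{eq:Delta}, this is $O_2(1+\rho_2)$.
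\end{proof}

\section{Necessity}\label{app:nec}

In this appendix, the $\beta_{ts}$ are i.i.d.\ $\cN(0,1)$ variables independent of everything else, and probabilities and expectations include them. By dominated convergence, full state evolution implies the convergence in Definition \ref{def:full} for this random $\beta$. Theorem \ref{thm:upper} and Lemmas \ref{lem:identity} and \ref{lem:action} hold conditionally on $\beta$. Integrating over $\beta$, they hold with $\rho_\beta$ replaced by 1.

\subsection{A reverse inequality for Gaussian matrices}

\begin{lemma}\label{lem:reverse}
Let $W\sim\GOE(n)$ and $\rho_1+\rho_2=O(1)$. For any sequence of vector-valued polynomials $g$ of bounded degree, there is $c>0$ such that $\EE\|g(z)\|_2^2\geq c\,\EE\|g(Z)\|_2^2$ for all large $n$.
\end{lemma}

\begin{proof}
We show by induction on $t$ that, along any subsequence and for any Borel sets $E_n$,
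\begin{equation}\label{eq:contig}
\PP[z_{\leq t}\in E_n]\to0\quad\Longrightarrow\quad\PP[Z_{\leq t}\in E_n]\to0.
\end{equation}
The lemma follows by taking $t=T$ and $E_n=\{x:\|g(x)\|_2\geq\nm{g(Z)}/2\}$, whose Gaussian probability is bounded below by Lemma \ref{lem:poly}(a).

The case $t=0$ is trivial. For $t\geq1$, write $u=(u_1,\ldots,u_{t-1})$, $y=Wu$ and $b_t=(b_{ts})_{s<t}$. Cauchy--Schwarz gives $|b_{rs}|=|\EE\<Z_s,U_r\>|/n\leq1$. By Theorem \ref{thm:upper}, for all $r,s$,
\begin{equation}\label{eq:tight}
\<u_s,u_r\>=n1\{r=s\}+O_\PP(\sqrt n),\quad\<z_s,u_r\>=nb_{rs}+O_\PP(\sqrt n),\quad\|z_s\|_2=O_\PP(\sqrt n).
\end{equation}
In particular, $u_1,\ldots,u_t$ are linearly independent with probability tending to one, and we work on this event. Let $\alpha=(u^\top u)^{-1}u^\top u_t$ and $v=u_t-u\alpha$, and let $P$ project onto the orthogonal complement of the columns of $u$. The columns of $y-z_{<t}$ lie in the span of those of $u$, so $y^\top v=z_{<t}^\top v$. Hence
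\[Wu_t=y\alpha+u(u^\top u)^{-1}z_{<t}^\top v+PWPv.\]

Condition on $z_{<t}$ and $(\beta_{rs})_{r<t}$, which determine $u$, $u_t$ and $y$. By the Gaussian conditioning argument of \cite{Bolthausen,BM}, $PWP$ then has the law of $P\widetilde WP$ for an independent $\widetilde W\sim\GOE(n)$. Including the independent term $-n^{-1/2}\sum_{s<t}\beta_{ts}u_s$, the conditional law of $z_t$ is $\cN(\nu,\Xi)$, where
\[\nu=y\alpha+u\big[(u^\top u)^{-1}z_{<t}^\top v-b_t\big],\qquad\Xi=\frac1n\big(\|v\|_2^2P+vv^\top+uu^\top\big).\]
By \eqref{eq:tight}, $\alpha=O_\PP(n^{-1/2})$, $\|y\|_2=O_\PP(\sqrt n)$ and $z_{<t}^\top v=nb_t+O_\PP(\sqrt n)$. Therefore $\|\nu\|_2=O_\PP(1)$.

The eigenvalues $\xi_i$ of $\Xi$ are $2\|v\|_2^2/n$ once, $\|v\|_2^2/n$ with multiplicity $n-t$, and the eigenvalues of $u^\top u/n$. The first tends to 2, and the others are $1+O_\PP(n^{-1/2})$. So the relative entropy of $\gamma_n=\cN(0,\Id_n)$ with respect to $\cN(\nu,\Xi)$ is
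\[h=\frac12\nu^\top\Xi^{-1}\nu+\frac12\sum_i(\xi_i^{-1}-1+\log\xi_i)=O_\PP(1).\]

Suppose $\PP[z_{\leq t}\in E_n]\to0$, and let $E_n(x)\subseteq\RR^n$ be the section of $E_n$ over $x\in\RR^{n\times(t-1)}$. The mass $\pi$ that $\cN(\nu,\Xi)$ gives to $E_n(z_{<t})$ tends to zero in probability. The data processing inequality gives $\gamma_n(E_n(z_{<t}))\leq(h+\log2)/\log(1/\pi)$, which also tends to zero in probability. By the induction hypothesis, $\gamma_n(E_n(Z_{<t}))\to0$ in probability. Taking expectations proves \eqref{eq:contig}.
\end{proof}

\subsection{Constructing a test function}

Fix $M=(6D+10)(2D+1)^T$. For small $|\theta|$, there is a law $\mathsf P_\theta$ whose first $M$ cumulants are $0,1,\theta,0,\ldots,0$. Indeed, the required moments of orders $0,\ldots,M$ differ from those of $\cN(0,1)$ by $O(\theta)$. There is a unique polynomial of degree at most $M$ on $[-1,1]$ having these differences as its moments, and it is uniformly $O(\theta)$. Adding it to the Gaussian density on $[-1,1]$ defines $\mathsf P_\theta$. Each moment of $\mathsf P_\theta$ is bounded uniformly in $\theta$, and $\mathsf P_0=\cN(0,1)$.

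Let $0\leq\eta=\eta_n\to0$, and let $A=A_n$ be symmetric with entries in $[-1,1]$. For large $n$, define a Wigner matrix by
\begin{equation}\label{eq:ensemble}
\sqrt n\,W[i,j]\sim\mathsf P_{\eta A[i,j]}\quad(i<j),\qquad\sqrt{n/2}\,W[i,i]\sim\mathsf P_{\sqrt2\eta A[i,i]}.
\end{equation}
It has $\kappa_2=\one\one^\top$, $\kappa_3=\eta A$ and $\kappa_k=0$ for $4\leq k\leq M$. It is $\GOE(n)$ if $\eta=0$. Thus $S=S_1+S_2+S_3$, which we regroup as
\[S=S^{(0)}+S^{(1)}+S^{(2)}+S^{(3)},\]
with $S^{(q)}$ homogeneous of degree $q$ in $\Lambda_T$. The coefficients of these polynomials in $\Lambda_T$ do not involve $Z_T$ or $Z'_T$. The part $S^{(0)}$ is the exponent of the algorithm stopped at time $T-1$. Let $\rho'_1,\ldots,\rho'_4$ be the parameters of that shorter algorithm, taken to be zero if $T=1$.

\begin{lemma}\label{lem:test}
Let $W$ be given by \eqref{eq:ensemble}, and suppose $\rho'_1+\rho'_2=O(1)$ and $\eta(\rho'_3+\rho'_4)\to0$. Suppose that, for $q=1,2,3$,
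\[S^{(q)}=\<\Lambda_T^{\odot q},V_q\>+O_2(1),\]
where $V_q\in\CC^n$ is a polynomial of degree at most $3D+2$ in $(Z_{<T},Z'_{<T})$. Suppose also that $\bar V_q=\EE[V_q\mid Z]$ is real, and that for large $n$:
\begin{enumerate}[(i)]
\item the entries of $V_q-\bar V_q$ are uniformly $O_2(1)$, and are conditionally independent given $Z$;
\item $\nm{V_q}\lesssim1+\nm{\bar V_q}$.
\end{enumerate}
If full state evolution holds for $W$, then $\nm{V_q}=O(1)$ for $q=1,2,3$.
\end{lemma}

\begin{proof}
Suppose not. Pass to a subsequence on which $R=\max_j\nm{V_j}^{1/j}\to\infty$ and each ratio $\nm{V_j}/R^j$ converges. Let $q$ be the smallest index with a positive limit. By (ii), $\nm{\bar V_q}\asymp R^q$. By Lemma \ref{lem:poly}(c),
\begin{equation}\label{eq:scales}
\nm{S^{(j)}}\lesssim R^j\quad(1\leq j\leq3),\qquad\nm{S^{(j)}}=o(R^j)\quad(1\leq j<q).
\end{equation}
Let $S^\circ$ be the exponent for $\GOE(n)$ at horizon $T-1$. Lemma \ref{lem:action} and the linearity of $S_3$ in $\kappa_3$ give
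\begin{equation}\label{eq:S0}
\nm{S^\circ}\lesssim1,\qquad\nm{S^{(0)}-S^\circ}\lesssim\eta(1+\rho'_3+\rho'_4)\to0.
\end{equation}

Regard $\bar V_q$ as a polynomial function of $Z_{<T}$. With $\mathrm{He}_q$ the monic Hermite polynomial, set
\[\phi(x)=\sum_i\bar V_q(x_{<T})[i]\,\mathrm{He}_q(x_T[i]).\]
Then $\EE\phi(Z)=0$ and $\Var\phi(Z)=q!\,\nm{\bar V_q}^2\asymp R^{2q}$. Lemma \ref{lem:identity} applies to both $\phi$ and $\phi^2$. Expand $e_M(S)$ into products of the $S^{(j)}$. A product of total degree $J$ in $\Lambda_T$ is $O_2(R^J)$.

\textbf{Second moment.} The polynomial $\phi^2$ has degree $2q$ in $x_T$. By \eqref{eq:IBP}, products with $J>2q$ do not contribute to $\EE\phi(z)^2$. Hence $\EE\phi(z)^2\lesssim R^{4q}$.

\textbf{First moment.} Products with $J>q$ do not contribute to $\EE\phi(z)$. By \eqref{eq:scales}, those with $J<q$, and those with $J=q$ but no factor $S^{(q)}$, contribute $o(R^{2q})$. The remaining ones add up to $S^{(q)}e_{M-1}(S^{(0)})$. Using \eqref{eq:S0} and then $\EE[\mathrm{He}_q(Z_T[i])\Lambda_T[j]^q]=q!\,1\{i=j\}$, we obtain
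\begin{align*}
\EE\phi(z)&=\EE\big[\phi(Z)\<\Lambda_T^{\odot q},V_q\>\,e_{M-1}(S^\circ)\big]+o(R^{2q})\\
&=q!\,\EE\big[\<\bar V_q,V_q\>\,e_{M-1}(S^\circ)\big]+o(R^{2q}).
\end{align*}
By (i), the summands of $\<\bar V_q,V_q-\bar V_q\>$ are orthogonal, and their sum is $O_2(R^q)$. So $\<\bar V_q,V_q\>$ may be replaced by $\|\bar V_q\|_2^2$. Let $z^\circ$ be the iterates for $\GOE(n)$. Lemmas \ref{lem:identity} and \ref{lem:reverse} at horizon $T-1$, which are trivial if $T=1$, now give
\[\EE\phi(z)=q!\,\EE\|\bar V_q(z^\circ_{<T})\|_2^2+o(R^{2q})\geq cR^{2q}\]
for some $c>0$ and all large $n$ in the subsequence.

By the Paley--Zygmund inequality, $|\phi(z)|\geq cR^{2q}/2$ with probability bounded away from zero. But $R^{-2q}\phi(Z)$ is centered, with variance $O(R^{-2q})\to0$. This contradicts full state evolution.
\end{proof}

\subsection{Completing the argument}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
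Both ``if'' statements follow from Theorem \ref{thm:upper}. We prove the converses by induction on $T$, noting that their hypotheses pass to shorter horizons.

\textbf{Necessity of $\rho_1+\rho_2=O(1)$.} By induction, $\rho'_1+\rho'_2=O(1)$. Take $\eta=0$. By \eqref{eq:S2}, the representation in Lemma \ref{lem:test} holds with
\[V_1=\frac1n\sum_{s<T}(G_{sT}\Lambda_s+H_{sT}U_s),\qquad V_2=\frac{G_{TT}}{2n}\one,\qquad V_3=0.\]
Only $V_1$ depends on $Z'$, and (i) holds because $G_{sT}=O_2(n)$.

To check (ii), let $\zeta=n^{-1/2}((G_{sT})_{s<T},(H_{sT})_{s<T})$ and $Y=(Z_{<T},U_{<T})$. Then $\bar V_1=n^{-1/2}Y\zeta$ and $\nm{V_1}\lesssim\nm\zeta$. The induction hypothesis gives $n^{-1}Y^\top Y=\Gamma+O_2(n^{-1/2})$, so
\[n^{-1/2}Y^\top\bar V_1=\Gamma\zeta+O_2(n^{-1/2}\nm\zeta).\]
The left side is $O_2(\nm{\bar V_1})$. By non-degeneracy, $\nm\zeta\lesssim\nm{\bar V_1}$ for large $n$, which proves (ii).

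Lemma \ref{lem:test} now shows that $\nm\zeta=O(1)$ and $\nm{G_{TT}}=O(\sqrt n)$. Also $\Var\<Z_T,U_s\>=n$ for every $s\leq T$. Hence $\rho_1+\rho_2=O(1)$, which proves (a).

\textbf{Necessity of $\rho_3=O(1)$.} In (b) we are given $\rho_1+\rho_2=O(1)$, so each homogeneous part of $S_1+S_2$ is $O_2(1)$. By induction, $\rho'_3+\rho'_4=O(1)$. Let $a\in\{\pm1\}^n$ attain the maximum in $\rho_3$. Take $A=aa^\top$ and any $\eta\to0$, and put
\[X_{rs}=\frac\eta n\<a,U_r\odot U_s\odot U_T\>\qquad(r,s\leq T).\]
By \eqref{eq:S3}, the representation in Lemma \ref{lem:test} holds with
\begin{gather*}
V_1=\frac1{2\sqrt n}\sum_{r,s<T}X_{rs}\,a\odot\Lambda_r\odot\Lambda_s+\frac{\eta\,Q_T(A)}{2n^{3/2}},\\
V_2=\frac1{2\sqrt n}\sum_{s<T}X_{sT}\,a\odot\Lambda_s,\qquad V_3=\frac{X_{TT}}{6\sqrt n}\,a.
\end{gather*}
Entry $i$ of $V_q$ involves $Z'$ only through row $i$, and $\nm{X_{rs}}\lesssim m_3/n\lesssim\sqrt n$ by \eqref{eq:m}. This gives (i).

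For (ii), let $\chi_1=\max_{r,s<T}\nm{X_{rs}}$ and $\chi_2=\max_{s<T}\nm{X_{sT}}$. Then $V_3=\bar V_3$, and $\nm{V_q-\bar V_q}\lesssim\chi_q$ for $q=1,2$. Put
\[h_{rs}=\EE[\Lambda_r\odot\Lambda_s\mid Z]=Z_r\odot Z_s-1\{r=s\}\one.\]
As averages of i.i.d.\ variables, $n^{-1}\<Z_r,Z_s\>$ and $n^{-1}\<h_{rs},h_{r's'}\>$ are within $O_2(n^{-1/2})$ of their means, which are $\delta_{rs}$ and $\delta_{rr'}\delta_{ss'}+\delta_{rs'}\delta_{sr'}$. By \eqref{eq:Q} and \eqref{eq:m}, $\<a\odot h_{rs},Q_T(A)\>=O_2(n^2)$. Therefore, for $r,s<T$,
\begin{align*}
n^{-1/2}\<a\odot h_{rs},\bar V_1\>&=X_{rs}+O_2(1+n^{-1/2}\chi_1),\\
n^{-1/2}\<a\odot Z_s,\bar V_2\>&=\tfrac12X_{sT}+O_2(n^{-1/2}\chi_2).
\end{align*}
The left sides are $O_2(\nm{\bar V_1})$ and $O_2(\nm{\bar V_2})$. So $\chi_q\lesssim1+\nm{\bar V_q}$ for large $n$, which proves (ii).

By Lemma \ref{lem:test}, $\chi_1$, $\chi_2$ and $\nm{X_{TT}}$ are bounded. Together with $\rho'_3=O(1)$, this gives $\eta\rho_3=O(1)$. Since the sequence $\eta\to0$ was arbitrary, $\rho_3=O(1)$.

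\textbf{Necessity of $\rho_4=O(1)$.} Let $A$ maximize $\nm{Q_T(A)}$, and take any $\eta\to0$. The first term of \eqref{eq:S3} is now $O_2(1)$ in each degree. So Lemma \ref{lem:test} applies with $V_1=\eta Q_T(A)/(2n^{3/2})$ and $V_2=V_3=0$. Conditions (i) and (ii) are immediate, because $V_1=\bar V_1$. We obtain $\eta\rho_4=O(1)$ for every $\eta\to0$, and hence $\rho_4=O(1)$. This proves (b).
\end{proof}

\section{Verification of the conditions}

\subsection{BCP-representable functions}

\begin{proof}[Proof of Corollary \ref{cor:BCP}]
By \cite[Lemma B.1]{LWF}, $\|\Sigma\|_\op=O(1)$. By \cite[Lemma A.4]{LWF}, a connected contraction of tensors from a BCP family and of independent standard Gaussian vectors (which may repeat), in which each index occurs an even number of times, has mean and variance $O(n)$. Write $Z$ as a standard Gaussian matrix times $\Sigma^{1/2}$. Then each of $\<U_s,U_t\>$, $\<Z_s,U_t\>$, $\|U_t\|_4^4$ and $n\phi(Z)$ is a combination of boundedly many such contractions, with bounded coefficients. This gives \eqref{eq:simple} and $\sd\phi(Z)=O(n^{-1/2})$. If $\lambda_{\min}(\Sigma)$ is bounded below, Corollary \ref{cor:fourth} finishes the proof.

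In general, let $\xi_1,\ldots,\xi_T$ be independent standard Gaussian vectors, and replace $f_t$ by $f_t+\delta\xi_{t+1}$. The proof of \cite[Corollary C.5]{LWF} shows the following for each fixed $\delta>0$ and almost every realization of these vectors. The perturbed functions are BCP-representable jointly with $\phi_1,\phi_2$, and their state evolution covariance has smallest eigenvalue bounded below for large $n$.

Fix a realization for which this holds for all positive integers $\delta$. Let $z^\delta$ and $Z^\delta$ be the perturbed iterates and state evolution. By Wick's formula and induction on $t$, the perturbed covariances and Onsager coefficients are polynomials in $\delta$. Hence $\phi(z^\delta)-\EE\phi(Z^\delta)$ is a polynomial in $\delta$, of degree at most some $J$ independent of $n$. Its values at $\delta=1,\ldots,J+1$ are $O(n^{-1/2})$ in $L^p$. By Lagrange interpolation, so is its value at $\delta=0$.
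\end{proof}

\subsection{Functions that are Lipschitz in mean}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
The Gaussian Poincar\'e inequality gives $\sd h(Z)\lesssim\nm{\nabla h(Z)}$. The gradient of $\<U_s,U_t\>$ is $\nabla U_s^\top U_t+\nabla U_t^\top U_s=O_2(\sqrt n)$, and the same bound holds for $\<Z_s,U_t\>$. So $\rho_1+\rho_2=O(1)$.

Taking $g$ to be a constant coordinate vector gives $\sd U_t[i]\lesssim1$. By Lemma \ref{lem:poly}(a), $\EE\|U_t\|_k^k\lesssim n+\|\mu_t\|_k^k$ for each fixed $k$. The sufficient conditions now follow from Theorem \ref{thm:upper} and Corollary \ref{cor:fourth}.

For the necessary condition, let $a$ be the vector of signs of $\mu_t$. Expanding $U_t[i]^3$ around $\mu_t[i]$ gives $n\rho_3\geq\EE\<a,U_t^{\odot3}\>\geq\|\mu_t\|_3^3-Cn$. Theorem \ref{thm:iff}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:aniso}]
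Let $J_s$ be the Jacobian of $q$ in its $s$th column, evaluated at $K^\top Z$. The $s$th block of $\nabla f(Z)^\top g(Z)$ is $KJ_s^\top h$, where $h=K'^\top g(Z)$. Each row and column of $J_s$ has $O(1)$ entries that are not identically zero. Each such entry is $O_2(1)$, since the entries of $K^\top Z$ have bounded variance. Applying Lemma \ref{lem:poly}(a) entrywise gives $\nm{J_s^\top h}\lesssim\nm h\lesssim\nm{g(Z)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spectral}]
The derivative of $X\mapsto N^{-k}(XX^\top)^kX$, as a map on $\RR^n$, has operator norm at most $(2k+1)(\|X\|_\op^2/N)^k$. For $X=\Theta+\sum_sc_sZ_s$, all moments of $\|X\|_\op/\sqrt N$ are bounded. So $\EE\|\nabla f(Z)\|_\op^4\lesssim1$. By H\"older's inequality and Lemma \ref{lem:poly}(a), $f$ is Lipschitz in mean.

The same moment bounds give $\|\mu_t\|_\infty\leq\|\mu_t\|_\op\lesssim\sqrt N\asymp n^{1/4}$. Thus $\|\mu_t\|_6^6\leq\|\mu_t\|_\infty^4\|\mu_t\|_2^2\lesssim n^2$, and Proposition \ref{prop:mean}(a) applies.

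If $O$ is orthogonal and $O\Theta=\Theta$, rotational invariance of $Z$ gives $O\mu_t=\mu_t$. Taking $O$ to be the reflection in the column space of $\Theta$ shows that $\operatorname{rank}\mu_t\leq\operatorname{rank}\Theta$. If this rank is bounded, then $\|\mu_t\|_2^2\lesssim N$ and $\|\mu_t\|_4^4\lesssim N^2\asymp n$. So Proposition \ref{prop:mean}(b) applies.
\end{proof}

\section{Reduction from asymmetric to symmetric AMP}

\begin{proof}[Proof of Theorem \ref{thm:rect}]
We use the embedding of \cite{JM}, as in \cite{LWF}. Let $\theta=\sqrt{(m+n)/m}$. Let $B\in\RR^{m\times m}$ and $B'\in\RR^{n\times n}$ be symmetric, with $\cN(0,1/m)$ entries on and above the diagonal that are independent of each other and of $W$. Set
\[W^\sharp=\frac1\theta\begin{pmatrix}B&W\\W^\top&B'\end{pmatrix},\qquad u^\sharp_{2t-1}=\theta\begin{pmatrix}0\\g_{t-1}(y_{<t})\end{pmatrix},\qquad u^\sharp_{2t}=\theta\begin{pmatrix}f_t(z_{\leq t})\\0\end{pmatrix},\]
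where $z_s$ denotes the upper block of $z^\sharp_{2s-1}$ and $y_s$ the lower block of $z^\sharp_{2s}$. Then $W^\sharp$ is a Wigner matrix of size $m+n$. Definition \ref{def:SE} gives $b^\sharp_{2t-1,2s}=b_{ts}/\theta$ and $b^\sharp_{2t,2s-1}=a_{ts}/\theta$, and all other Onsager coefficients vanish. So these blocks are the asymmetric iterates.

The covariance $\Sigma^\sharp$ equals $\Omega$ on odd indices, $\Sigma$ on even indices, and zero between them. Hence Assumption \ref{as:f} holds, and the corresponding blocks of $Z^\sharp$ have the law of $(Z,Y)$. The bounds in \eqref{eq:simple} for $\<U^\sharp_s,U^\sharp_t\>$ and $\|U^\sharp_t\|_4^4$ hold by hypothesis. Up to the factor $\theta$, each $\<Z^\sharp_s,U^\sharp_t\>$ is either an overlap listed in the theorem, or the inner product of a column of $U$ or $V$ with an independent Gaussian block. In both cases its variance is $O(n)$. The theorem follows from Corollary \ref{cor:fourth}(a) at horizon $2T$.
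\end{proof}

\end{document}
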